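# Rotation Averaging: Strong Duality up to the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian duality certifies global optimality in rotation averaging when the noise is moderate. We determine how far this guarantee extends and whether any efficient method can extend it. An instance has *margin* $\mu$ if its cost grows away from the minimizer at least $\mu$ times as fast as it would without noise. We prove that margin $1/2$ implies strong duality, for every camera graph and every noise pattern. It suffices that the inequality holds for the Hessian, and for small residuals this local condition is also essentially necessary.

The value $1/2$ is a computational threshold. For every $\varepsilon>0$, certifying an optimum of margin $1/2-\varepsilon$ is NP-hard, and finding it in polynomial time is impossible unless NP = RP. The same construction shows that the best efficient approximation ratio for rotation averaging is $\Theta(\log n)$, which the Lagrangian relaxation also attains.

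## 1. Introduction

In rotation averaging one estimates $n$ camera orientations from noisy relative rotations on the edges of a graph. The least squares cost is non-convex and has local minima. Eriksson, Olsson, Kahl and Chin [1] showed that its Lagrangian relaxation is nevertheless tight when the angular residuals lie below a bound determined by the Fiedler value. For a cycle on $n$ vertices, a separate argument gave them the much larger bound $\pi/n$.

This leaves two questions. Which property of an instance makes the relaxation tight? When tightness is lost, has the problem become hard, or is a better relaxation needed?

We answer both in terms of one number, the margin. It equals $1$ for noise-free data and drops to $0$ when a second minimizer appears. Lagrangian duality handles the upper half of this range, and in the worst case no efficient method handles more.

**Related work.** Sufficient conditions for tightness are known for random noise on complete graphs [3] and for noise of small norm on general graphs [2, 4, 5]. Ling [6] studies low-rank solvers assuming tightness, and Brynte et al. [7] exhibit non-tight instances. These results do not say what other algorithms can achieve.

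Both [1] and Wilson and Bindel [8] remark that conditions for local convexity resemble conditions for strong duality. Lemma 3.2 explains this, for the chordal cost, by an identity. Related comparisons of a Hessian with a certificate appear in the analysis of low-rank relaxations [4] and of gauge fixing [9].

The margin is a stability condition in the spirit of Bilu and Linial [10]. Stable instances of Max-Cut are studied in [11], and a sharp stability threshold for $k$-center clustering is proved in [12]. Geometrically, we compare the region of SDP exactness with the Voronoi cell that contains it [13].

Carlone and Censi [14] related planar orientation estimation to a lattice problem through winding numbers. Our reductions go in the opposite direction and use the logarithmic energy of a vortex, known from Ginzburg–Landau theory [15]. They also need two coding lemmas, for which we claim no novelty. The first is a rank argument for moment matrices, close to Guruswami, Ren and Tang [16]; see Kudria and Luo [17] for the hardness of bounded distance decoding. The second is a linear form of the proof composition in [18]; compare [19]. The supplementary material proves the versions we use.

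The contributions are as follows.

- A condition on the Hessian that implies strong duality on every graph, and characterizes it up to second order in the residuals (Theorem 4.1).
- A matching hardness theorem, for both finding and certifying the optimum (Theorem 4.2).
- The optimal order of approximation for arbitrary instances (Theorem 5.1).

### 1.1 Notation and Conventions

The camera graph is connected, with $n\ge2$ vertices and weights $w_e>0$. Parallel edges are allowed. We write $L=L_G\otimes I_3$, where $L_G$ is the weighted Laplacian. Matrix norms are Frobenius norms, and $[x]$ is the matrix of the cross product with $x$. The rotation by $\theta$ about the $z$-axis is $Z(\theta)$. Logarithms are to base $2$.

## 2. Problem Statement

Each oriented edge $e=(i,j)$ carries a measurement $\tilde R_e\in SO(3)$. The primal problem is

$$(P)\qquad \min_{R\in SO(3)^n}\ F(R)=\sum_e w_e\|R_i\tilde R_e-R_j\|^2 .$$

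Its Lagrange dual [1] has the same value as

$$(SDP)\qquad \min\ \sum_e w_e\big(6-2\langle\tilde R_e,Y_{ij}\rangle\big)\quad\text{s.t.}\quad Y\succeq0,\ \ Y_{ii}=I_3 .$$

Strong duality means that the values of $(P)$ and $(SDP)$ agree.

Fix a point $R^*$ and write $R_i=U_iR_i^*$. If the measurements fitted $R^*$ exactly, the cost of $R$ would be

$$\Delta(R,R^*)=\sum_e w_e\|R_i^TR_j-R_i^{*T}R_j^*\|^2=\sum_e w_e\|U_i-U_j\|^2 .$$

We also call $\Delta$ the *energy* of $U$.

**Definition.** The point $R^*$ has *margin* $\mu\geq0$ if

$$F(R)-F(R^*)\ge\mu\,\Delta(R,R^*)\qquad\text{for all }R\in SO(3)^n .$$

An instance has margin $\mu$ if some point does.

Suppose every residual matrix $\tilde R_e-R_i^{*T}R_j^*$ is multiplied by $s\ge1$. Expanding squares shows that $F(R)-F(R^*)$ becomes $s(F(R)-F(R^*))-(s-1)\Delta$. Thus margin $1/2$ says that $R^*$ *remains optimal when its residuals are doubled*.

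## 3. Optimality Conditions

### 3.1 The Dual Certificate

Let $\mathcal E_e=R_i^*\tilde R_eR_j^{*T}$ be the residual rotation, with angle $\alpha_e$ and unit axis $v_e$. Let $S$ be the $3n\times3n$ matrix to which each edge contributes

$$w_e\begin{bmatrix}\mathcal E_e&-\mathcal E_e\\-\mathcal E_e^T&\mathcal E_e^T\end{bmatrix}$$

in block rows and columns $i,j$. The point $R^*$ is stationary exactly when $S$ is symmetric, and we assume this for the rest of the section.

For feasible $Y$, put $Y'_{ij}=R_i^*Y_{ij}R_j^{*T}$. The objective of $(SDP)$ then equals

$$F(R^*)+\langle S,Y'\rangle. \tag{1}$$

**Lemma 3.1** (cf. [1]). *We have $S\succeq0$ if and only if $R^*$ is a global minimizer and strong duality holds.*

*Proof.* Sufficiency follows from (1). Conversely, the dual optimum is attained, since $Y=I$ is strictly feasible. Complementary slackness with $R^{*T}R^*$ determines the multiplier. The resulting slack matrix is $S$, up to conjugation by $\operatorname{diag}(R_i^*)$. ∎

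### 3.2 The Hessian

Take $U_i=\exp(s[x_i])$, and define the symmetric matrix $H$ by

$$F(R)-F(R^*)=s^2x^THx+O(s^3).$$

Similarly, $\Delta=2s^2x^TLx+O(s^3)$. The *local margin* of $R^*$ is the largest $\kappa$ with $H\succeq2\kappa L$. A point of margin $\mu$ has $\kappa\ge\mu$.

**Lemma 3.2.** *We have $S=H-L+\Omega$, where*

$$x^T\Omega x=\sum_e2w_e(1-\cos\alpha_e)\,\langle v_e,x_i-x_j\rangle^2 .$$

*Proof.* By (1), $F(R)-F(R^*)=\sum_{i,j}\operatorname{tr}(U_iS_{ij}U_j^T)$. The block rows and columns of $S$ sum to zero, so we may replace each $U_i$ by $U_i-I$. Since $[x_j]^T[x_i]=\langle x_i,x_j\rangle I-x_ix_j^T$, we obtain

$$H_{ij}=\operatorname{tr}(S_{ij})I-S_{ij}^T .$$

For a rotation $\mathcal E$ with angle $\alpha$ and axis $v$, Rodrigues' formula gives

$$\operatorname{tr}(\mathcal E)I-\mathcal E^T=I+\mathcal E-2(1-\cos\alpha)vv^T .$$

Applying this to the contribution of each edge gives $H=L+S-\Omega$. ∎

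## 4. Main Result

### 4.1 The Threshold Theorems

**Theorem 4.1 (Strong duality).** *Let $R^*$ be a stationary point with local margin $\kappa$ and largest angular residual $\alpha$.*

*(a) If $\kappa\ge1/2$, then $R^*$ is a global minimizer and strong duality holds. If $\kappa>1/2$, then $R^{*T}R^*$ is the only solution of $(SDP)$.*

*(b) If $R^*$ is a global minimizer and strong duality holds, then $\kappa\ge 1/2-(1-\cos\alpha)$.*

In particular, $(SDP)$ solves and certifies every instance of margin $1/2+\varepsilon$, to any accuracy, in polynomial time. The next theorem shows that this cannot be improved.

**Theorem 4.2 (Hardness).** *Fix $0<\varepsilon<1/4$.*

*(a) Unless NP = RP, no randomized polynomial-time algorithm finds, in every instance of margin $1/2-\varepsilon$, a point with $F(R)\le\min F+1$.*

*(b) Given an instance and a stationary point $R^*$, it is NP-hard to distinguish the case that $R^*$ is not a global minimizer from the case that it has margin $1/2-\varepsilon$.*

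*Both statements hold for simple unweighted graphs whose measurements are rotations about one axis by angles less than $\varepsilon$, given as rational multiples of $\pi$.*

By (b), unless NP = coNP, no efficiently checkable optimality certificates exist for all points of margin $1/2-\varepsilon$. This applies to every efficiently solvable strengthening of $(SDP)$, for example by determinant constraints.

**Gauss–Newton iterations.** The Gauss–Newton matrix for the residuals $\tilde R_e-R_i^TR_j$ is $2L$. Modulo global rotations, the derivative of the iteration at $R^*$ is therefore $I-(2L)^\dagger H$, which has the eigenvalue $1-\kappa$. So if the local convergence factor (the spectral radius of this derivative) is at most $1/2$, then $R^*$ is a global minimizer.

**Cycle graphs.** Put $Z(\rho/n)$ on each edge of a cycle, with $\pi\le\rho\le4$. The point $R_i^*=I$ is stationary, and Lemma 4.1 below gives $\kappa\ge1-\rho/2\pi-O(1/n)$. For $\rho>\pi$ the point $R_i=Z(2\pi i/n)$ is cheaper. Thus the bound $\pi/n$ of [1] lies at the threshold $1/2$. Our hard instances are unions of cycles at this bound. Each cycle has two equally good solutions and stores one bit.

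### 4.2 Proof of Theorem 4.1

We have $0\preceq\Omega\preceq2(1-\cos\alpha)L$. Lemma 3.2 gives $S\succeq(2\kappa-1)L$, so the first claim in (a) follows from Lemma 3.1.

If $\kappa>1/2$, then by (1) a feasible $Y$ within $\eta$ of the optimum has $\langle L,Y'\rangle\le\eta/(2\kappa-1)$. For $\eta=0$, connectivity forces $Y'_{ij}=I$ for all $i,j$. For small $\eta$ the same inequality bounds the error.

For (b), $S\succeq0$ gives $H\succeq L-\Omega\succeq(2\cos\alpha-1)L$. ∎

### 4.3 Twisted Cycles

We now prepare the proof of Theorem 4.2. Given $U$, fix a unit quaternion $q_i$ for each $U_i$. Put $\sigma_e=0$ if $\langle q_i,q_j\rangle\ge0$ and $\sigma_e=1$ otherwise, and let $a_e=|q_i-(-1)^{\sigma_e}q_j|$. Then

$$\|U_i-U_j\|^2=8a_e^2-2a_e^4\ge4a_e^2 . \tag{2}$$

The *twist* of a closed walk is $\sum\sigma_e \bmod 2$. Continuing the sign of a quaternion along a twisted walk takes $q$ to $-q$, so $\sum a_e\ge2$.

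For a walk or edge set $C$, let $F_C$ and $\Delta_C$ denote the *unweighted* cost and energy. By Cauchy–Schwarz, a twisted walk with $M$ edges has

$$\Delta_C\ge16/M. \tag{3}$$

**Lemma 4.1.** *Let $C$ be a closed walk with $M$ edges, all with residual $Z(\theta)$ at $R^*$. Assume $|\theta|\le\rho/M$, where $\pi\le\rho\le4$. Then*

$$F_C(R)-F_C(R^*)\ge\Big(1-\frac{\rho}{2\pi}-O(1/M)\Big)\Delta_C-\frac{128}{M}\,\mathbf 1[C\text{ is twisted}].$$

*Proof.* Let $U_i^TU_{i+1}$ have angle $\varphi_i\in[0,\pi]$, and let $b_i$ be the $z$-component of its axis. This edge contributes $2\langle Z(\theta),I-U_i^TU_{i+1}\rangle$. Separating symmetric and skew parts gives

$$F_C(R)-F_C(R^*)\ge\Delta_C\cos\theta-4X\sin\theta,\qquad X=\sum_i b_i\sin\varphi_i .$$

Since $\sum\sin^2\varphi_i\le\Delta_C/2$,

$$|4X\sin\theta|\le\sqrt{8\theta^2M\Delta_C}\le\Delta_C/4+128/M .$$

This proves the claim if $C$ is twisted or if $\Delta_C\ge512/M$.

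In the remaining case, (2) gives $a_i^2\le128/M$, and hence $8\sum a_i^2\le(1+O(1/M))\Delta_C$. As $C$ is untwisted, we can choose signs so that $a_i=|q_{i+1}-q_i|$ all the way around. Let $\bar q$ be the mean of the $q_i$, and let $\mathbf k$ be the quaternion of the $z$-axis. The Fiedler value of the cycle is $4\sin^2(\pi/M)$, so

$$\Big|\sum_i b_i\sin\frac{\varphi_i}2\Big|=\Big|\sum_i\langle(q_i-\bar q)\mathbf k,\,q_{i+1}-q_i\rangle\Big|\le\frac{\sum a_i^2}{2\sin(\pi/M)} .$$

Also $|\sin\varphi_i-2\sin(\varphi_i/2)|\le a_i^2$. Thus $|X|\le(M/\pi+O(1))\sum a_i^2$, and $|4X\sin\theta|\le(\rho/2\pi+O(1/M))\Delta_C$. ∎

So for $\rho=\pi$ we obtain margin close to $1/2$, provided that twisting is expensive. The next lemma makes it expensive.

**Lemma 4.2.** *If a rectangle $Q$ of the square grid has twisted boundary, then for every integer $j\ge1$,*

$$\log(j+1)\le2\Delta_Q+2j\Delta_{\partial Q}.$$

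*Proof.* Fix a power of two $s\le j$. For each residue $r$ modulo $s$, cut $Q$ along the horizontal and vertical lines whose constant coordinate is congruent to $r$. Twists add, so some piece has twisted boundary. This boundary has at most $4s$ edges. Hence those with $a_e\ge1/(4s)$ contribute at least $1$ to $\sum a_e$.

An interior edge lies on a cut for only one $r$. Averaging over $r$ gives

$$1\le\frac1s\sum_{e\in Q}a_e\mathbf 1\Big[a_e\ge\frac1{4s}\Big]+4s\sum_{e\in\partial Q}a_e^2 .$$

Sum over $s$, which takes at least $\log(j+1)$ values. The right sides total at most $8\sum_Qa_e^2+8j\sum_{\partial Q}a_e^2$. Now use (2). ∎

### 4.4 Blocks

Fix integers $k\ge1$ and $m\ge2$, and a lattice with $m\mathbb Z^k\subseteq\Lambda\subseteq\mathbb Z^k$. Let $\Lambda^*$ be the dual lattice and let $M=m\ell$. In the torus $\mathbb Z_M^k$ we use the following terms.

- A *line* is a cycle $x,x+e_v,x+2e_v,\dots$ of length $M$.
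- A *rib* is a line whose $k-1$ constant coordinates are multiples of $\ell$. The $k$ ribs through the origin are the *axes*.
- A *sheet* is a two-dimensional coordinate torus whose $k-2$ constant coordinates are multiples of $\ell$. It consists of $2M$ lines.

The *block* of $\Lambda$ is a weighted list of lines. The ribs share total weight $M$ equally. If $k\ge2$, the lines of the sheets, listed sheet by sheet, share a further weight $M$ equally. Each edge has the weight of its line and the measurement $Z(\pi/M)$ in the positive direction. Finally, we identify $x$ with $x+Mh$ for all $h\in\Lambda^*$.

Every $z\in\Lambda\cap\{0,1\}^k$ gives a well-defined point

$$R^z_x=Z(2\pi\langle z,x\rangle/M).$$

Its residual is constant along each line and equals $Z(\pm\pi/M)$.

Given $U$ on a block $b$, let $\Delta_b$ be its weighted energy and let $u\in\mathbb F_2^k$ list the twists of the axes. Let $T_b\le2$ be the total weight of the twisted lines, divided by $M$.

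**Lemma 4.3.** *There is $c=c(k,m)>0$ with the following property. Call the block* broken *if $\Delta_b\ge c\log M$. If it is not broken, then:*

*(a) some $\xi\in\Lambda$ with $\xi\equiv u\pmod 2$ satisfies $\Delta_b\ge16|\xi|^2/k$;*

*(b) if $u=0$, then $T_b\le\Delta_b/(c\log M)$.*

*Proof.* Implied constants depend on $k$ and $m$. Every sheet has unweighted energy $O(\Delta_b)$, and every rib has unweighted energy $O(\Delta_b/M)$. The ribs cut the sheets into $\ell\times\ell$ squares. By Lemma 4.2 with $j=M$, none of these has twisted boundary if $c$ is small.

Continuing signs along ribs therefore defines a quaternion $q(x)$ representing $U_{\ell x}$, for all $x\in\mathbb Z^k$. For $h\in\Lambda^*$, the function $q(x+mh)$ obeys the same continuation rule. Hence

$$q(x+mh)=\chi(h)q(x),\qquad\chi(h)=\pm1,\qquad\chi(e_v)=(-1)^{u_v}.$$

In particular $q$ has period $2m$. Write $q(x)=\sum_\xi\hat q(\xi)e^{\pi i\langle\xi,x\rangle/m}$, summed over integer vectors $\xi\in(-m,m]^k$. Then $\sum|\hat q(\xi)|^2=1$. If $\hat q(\xi)\ne0$, then $e^{\pi i\langle\xi,h\rangle}=\chi(h)$ for all $h\in\Lambda^*$, so $\xi\in\Lambda$ and $\xi\equiv u\pmod2$.

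By (2), the rib segment from $\ell x$ to $\ell(x+e_v)$ has unweighted energy at least $4|q(x+e_v)-q(x)|^2/\ell$. Therefore

$$\Delta_b\ge4m^2\operatorname*{avg}_{x,v}|q(x+e_v)-q(x)|^2=16m^2\sum_\xi|\hat q(\xi)|^2\operatorname*{avg}_v\sin^2\frac{\pi\xi_v}{2m}\ge\frac{16}k\sum_\xi|\hat q(\xi)|^2|\xi|^2 .$$

This proves (a).

If $u=0$, all ribs are untwisted. Suppose a sheet has $j\ge1$ twisted lines in one direction. The cheapest has unweighted energy $O(\Delta_b/j)$. Cut the sheet open along a transverse rib. The cheapest line and a parallel rib then bound a rectangle with twisted boundary, and Lemma 4.2 gives $\log(j+1)=O(\Delta_b)$. By concavity, $j/M\le\log(j+1)/\log(M+1)$. This proves (b), after decreasing $c$. ∎

We use two kinds of block.

**Parity blocks.** Take $m=2$ and $\Lambda=\{\xi:\sum\xi_v\text{ is even}\}$. By Lemma 4.3(a), an unbroken parity block has $\sum u_v=0$.

**Label blocks.** Let $A=\mathbb F_2^t$ and $m=2^t\ge8$. The coordinates are the subsets $g\subseteq A$, and

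$$\Lambda=\Big\{\big(\textstyle\sum_{a\in g}y_a\big)_g:y\in\mathbb Z^A\Big\}+m\mathbb Z^k .$$

This lattice contains $(\mathbf 1[a\in g])_g$ for each $a\in A$. The axis with $g=A$ is called the *anchor*.

**Lemma 4.4.** *If an unbroken label block has $u_g=|P\cap g|\bmod2$ for some $P\subseteq A$ and all $g$, then $\Delta_b\ge2|P|$.*

*Proof.* Take $\xi$ from Lemma 4.3(a), with a corresponding vector $y$. Singletons $g$ show that $y_a$ is odd for $a\in P$. Hence

$$1-\frac{2\pi^2|\xi|^2}{m^2k}\le\operatorname*{avg}_g\cos\frac{2\pi\xi_g}m\le\prod_{a\in A}\Big|\cos\frac{\pi y_a}m\Big|\le e^{-\pi^2|P|/(2m^2)}\le1-\frac{\pi^2|P|}{4m^2}.$$

So $|\xi|^2/k\ge|P|/8$. ∎

**Gluing.** Given a weighted list of blocks, label their coordinates by Boolean variables. Multiply the edge weights of each block by the weight of the block. Identify all origins, and identify axes with the same label vertex by vertex. Each variable then has a single twist. An assignment $z$ that lies in the lattice of every block defines a point $R^z$ of the glued instance.

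For large $M$ no loops arise. Indeed, all identifications preserve the coordinate sum modulo $M/m$, where $m$ is the largest modulus used.

### 4.5 Proof of Theorem 4.2

We reduce from systems of quadratic equations over $\mathbb F_2$. Their solvability is NP-hard. By Valiant and Vazirani [20], a randomized polynomial-time algorithm that solves all uniquely solvable systems would imply NP = RP.

**Two coding lemmas.** Let $\mathcal P_d$ be the space of functions $\mathbb F_2^\nu\to\mathbb F_2$ of degree at most $d$, where $\nu$ is the number of unknowns. Let $\mathcal W$ consist of the linear functionals $\lambda$ on $\mathcal P_t$ with $\lambda(fp)=0$ for every equation $f=0$ and every $p\in\mathcal P_{t-2}$. Evaluation at a solution is such a functional. For an affine map $B:\mathbb F_2^\nu\to A=\mathbb F_2^t$, put

$$P_B(\lambda)=\{a\in A:\lambda(\mathbf 1[Bx=a])=1\}.$$

**Lemma 4.5.** *For every integer $K\ge1$ there are $t\ge3$ and a polynomial-time computable list $\mathcal B$ of affine maps with the following properties. The values $(Bx)_{B\in\mathcal B}$ determine $x$. Moreover, a nonzero $\lambda\in\mathcal W$ satisfies*

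$$\operatorname*{avg}_{B\in\mathcal B}|P_B(\lambda)|\ge K$$

*if the system has no solution, or if it has exactly one solution and $\lambda(1)=0$.*

A *tester with loss* $\beta$ for a linear code $\mathcal C\subseteq\mathbb F_2^N$ is a list of parity checks on the $N$ coordinates and some auxiliary variables. Each check involves one to three variables, not necessarily distinct. We require:

- **(T1)** Restriction to the $N$ coordinates is a bijection from the solutions onto $\mathcal C$.
- **(T2)** If an assignment $u$ violates a fraction $\eta$ of the checks, there is a solution $y$ that differs from $u$ on at most a fraction $\beta\eta$ of the $N$ coordinates. Moreover, at most a fraction $\beta\eta$ of the checks involve a variable on which $u$ and $y$ differ.

**Lemma 4.6.** *A tester with loss $(\log\log N)^{O(1)}$ can be computed in polynomial time from a generator matrix of $\mathcal C$.*

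Both lemmas are proved in the supplementary material.

**The instance.** Fix a large $K$, depending on $\varepsilon$, and consider the code

$$\mathcal C=\big\{(\lambda(\mathbf 1[Bx\in g]))_{B\in\mathcal B,\ g\subseteq A}:\lambda\in\mathcal W\big\}.$$

By repeating $\mathcal B$, we may assume that its length $N$ is large. Let $M$ be the least multiple of $2^t$ exceeding $N$.

Take one label block for each $B\in\mathcal B$, with equal weights summing to $1$. Take one parity block for each check of the tester for $\mathcal C$, also with equal weights summing to $1$. Glue all these blocks. The result has polynomial size.

A solution $x^*$ of the quadratic system gives the codeword $(\mathbf 1[Bx^*\in g])$. Its extension $z^*$ lies in the lattice of every block, and so defines a point $R^{z^*}$.

For any $U$, let $\Delta$ and $T\le4$ be the weighted sums of the $\Delta_b$ and the $T_b$.

**Lemma 4.7.** *Suppose the system has at most one solution. Then every $U$ satisfies $T\le4\Delta/K$, except possibly when a solution exists and at least half of the anchors are twisted.*

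*Proof.* Let $u$ list the twists of the variables. The broken blocks have total weight $O(\Delta/\log M)$, with constants depending on $K$. They include the block of every violated check.

Take $y$ from (T2). Call a block *bad* if it is broken or has a variable on which $u$ and $y$ differ. The bad blocks have weight at most $\delta\Delta$, where $\delta=O(\beta/\log M)$ tends to zero as $N$ grows. We may assume $\delta\ge1/(c\log M)$ for each of the finitely many constants $c$ from Lemma 4.3.

If $y=0$, the bad blocks contribute at most $2\delta\Delta$ to $T$. By Lemma 4.3(b), the others contribute at most $\delta\Delta$. So $T\le3\delta\Delta\le4\Delta/K$.

If $y\ne0$, then by (T1) it comes from a nonzero $\lambda\in\mathcal W$. Since $T\le4$, we may assume $\Delta<K$, so the bad blocks have weight at most $\delta K$. If Lemma 4.5 applies to $\lambda$, then Lemma 4.4 gives

$$\Delta\ge2(K-2^t\delta K)\ge K,$$

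a contradiction. Otherwise a solution exists and $\lambda(1)=1$. Then every label block that is not bad has a twisted anchor. ∎

**Part (a), with weights.** Add a parallel line to each anchor, with measurement $Z(2\pi/M)$. These lines share total weight $KM$ equally.

Suppose the system has a unique solution, and let $R^*=R^{z^*}$. The new lines have zero residual, so they contribute exactly their energy $\Delta'$ to $F(R)-F(R^*)$. In the exceptional case of Lemma 4.7, (3) gives $\Delta'\ge8K$. Thus $T\le4(\Delta+\Delta')/K$ for every $U$.

Summing Lemma 4.1, with $\rho=\pi$, over the original lines yields

$$F(R)-F(R^*)\ge\Big(\frac12-O(1/M)\Big)\Delta+\Delta'-128T\ge\Big(\frac12-O(1/M)-\frac{512}K\Big)(\Delta+\Delta').$$

For large $K$ and $M$, the instance has margin $1/2-\varepsilon/2$.

Along each axis, the relative rotations of $R^*$ are $I$ or $Z(2\pi/M)$, according to $z^*$. Knowing them to within $1/M$ reveals $z^*$, hence every $Bx^*$, and hence $x^*$ by linear algebra.

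**Part (b), with weights.** Instead of adding lines, change the measurement on each anchor to $Z((1+\gamma)\pi/M)$, for a rational $0<\gamma<\varepsilon/2$. Let $R^*_i=I$ for all $i$. This point is stationary, because its residual is constant along each line.

If the system has a solution, then $R^{z^*}$ is cheaper than $R^*$ on the anchors and has the same cost on all other lines. If it has none, Lemmas 4.1 and 4.7 show that $R^*$ has margin

$$\frac{1-\gamma}2-O(1/M)-\frac{512}K\ge\frac12-\frac\varepsilon2 .$$

**Removing the weights.** Scale the weights to polynomially bounded integers. Take a prime $p$ of polynomial size that exceeds both their sum and $M^2$. Choose disjoint sets $I_e\subseteq\mathbb F_p$ with $|I_e|=w_e$.

Replace each vertex by a *cloud* $\mathbb F_p^2$. For $e=(i,j)$, join $(x,y)$ in cloud $i$ to $(x',y')$ in cloud $j$ when $y+y'-xx'\in I_e$, with measurement $\tilde R_e$. The new graph is simple and unweighted. Denote its cost and energy by $\hat F$ and $\hat\Delta$. Extending a point constantly over the clouds preserves stationarity and multiplies its cost by $p^3$.

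For one element of $I_e$, the biadjacency matrix $D$ satisfies $DD^T=pI+J_{p^2}-I_p\otimes J_p$, where $J$ denotes an all-ones matrix. So the bipartite graph of $e$ has degree $w_ep$, and its other singular values are at most $w_e\sqrt p$. For matrix-valued functions $f,g$ on the two clouds, the edge average of $\|f-g\|^2$ therefore differs from the average over all pairs by at most $p^{-1/2}(\operatorname{Var}f+\operatorname{Var}g)$. This sum of variances is at most the all-pairs average. It is unchanged when $f$ or $g$ is multiplied by a fixed rotation.

Given $R$ on the new graph, let $R'$ take the value at an independent random vertex of each cloud. Summing over $e$ gives

$$\begin{aligned}|p^{-3}\hat F(R)-\mathbb EF(R')|&\le p^{-1/2}\min\{\mathbb EF(R'),\,\mathbb E\Delta(R',R^*)\},\\ |p^{-3}\hat\Delta(R,R^*)-\mathbb E\Delta(R',R^*)|&\le p^{-1/2}\,\mathbb E\Delta(R',R^*).\end{aligned} \tag{4}$$

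The margin thus drops by at most $2p^{-1/2}\le\varepsilon/2$, which completes (b).

In (a), a point with $\hat F(R)\le\min\hat F+1$ has $\hat\Delta\le4$, and hence $\mathbb E\Delta(R',R^*)\le8p^{-3}$. With high probability, the relative rotations of $R'$ on all edges are then accurate to within $1/M$, and we recover $x^*$. ∎

## 5. Solving the Problem Approximately

Below the threshold one may still ask for an approximate minimizer. Here too the Lagrangian relaxation is optimal, up to a constant factor.

**Theorem 5.1.** *There are absolute constants $C,c>0$ such that:*

*(a) Randomized rounding of $(SDP)$ gives, with constant probability, a point of cost at most $C\log n$ times the value of $(SDP)$.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm approximates $(P)$ within a factor $c\log n$, even on simple unweighted graphs.*

*Proof.* (a) We use standard Gaussian rounding, in the manner of [23]. Factor an optimal $Y$ as $Y_{ij}=V_i^TV_j$, so that its objective value is $\sum w_e\|V_i\tilde R_e-V_j\|^2$.

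For a $2\times3$ matrix $X$, let $\mathcal G(X)$ be the rotation whose first two rows come from Gram–Schmidt on the rows of $X$. Let $s(X)$ be the smaller of the distances from one row to the span of the other. Then $\mathcal G(XQ)=\mathcal G(X)Q$ for $Q\in SO(3)$. Applying $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$ to the two normalizations gives

$$\|\mathcal G(X)-\mathcal G(X')\|=O\big(\|X-X'\|/s(X)\big).$$

Let $W$ be a standard Gaussian matrix with two rows, and put $X_i=WV_i$ and $R_i=\mathcal G(X_i)$. Both distances in $s(X_i)$ are norms of planar Gaussian vectors, so $\Pr[s(X_i)\le\tau]\le\tau^2$. Hence the event $\mathcal A$ that all $s(X_i)\ge1/n$ has probability at least $1/2$.

Conditioning on $X_j$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|R_i\tilde R_e-R_j\|^2\big]\le O(1)\,\|V_i\tilde R_e-V_j\|^2\ \mathbb E\Big[\frac{2+\|X_j\|^2}{s(X_j)^2}\mathbf 1[s(X_j)\ge1/n]\Big].$$

The factor $2+\|X_j\|^2$ is absorbed, up to a constant, by doubling the variance in the Gaussian density. The tail bound on $s$ then shows that the last expectation is $O(\log n)$. Sum over the edges and use Markov's inequality.

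(b) We use a theorem of Harsha, Khot, Lee and Thiruvenkatachari [22]. Given $N$ linear equations over $\mathbb F_2$, each in three variables, it is NP-hard under randomized reductions to distinguish whether a fraction $1-1/\log N$ of them can be satisfied or at most $3/4$.

Make the equations homogeneous with a variable $z_0$ that stands for $1$, and add a private error variable to each. Glue their parity blocks, each with weight $1/N$, taking for $M$ a power of two in $[N,2N]$. Along each error axis, add a line with measurement $I$ and weight $M\log M/N$. Along the axis of $z_0$, add a line with measurement $Z(2\pi/M)$ and weight $M\log M$.

In the first case, take a good assignment, set $z_0=1$, and set the error variables of the violated equations to $1$. The resulting point costs at most $4\pi^2+8\pi^2\log M/\log N=O(1)$.

In the second case, take any $R$ and compute the twists with $U=R$. If the line added along $z_0$ has unweighted cost at least $1/M$, then $F(R)\ge\log M$. Otherwise, (2) and Cauchy–Schwarz give quaternions along it with $\sum|q_{i+1}-q_ie^{\pi\mathbf k/M}|<1/2$. Then $q_M=-q_0$, so this axis is twisted.

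The twists of the original variables violate at least a quarter of the equations. For each violated equation, either the error axis is twisted or the block is broken. A twisted error axis costs at least $16\log M/N$ by (3). A broken block costs $\Omega(\log M)/N$, since $\Delta_b\le2F_b(R)+8\pi^2$. So $F(R)=\Omega(\log M)$ in either event.

Finally, (4) removes the weights, and $n=N^{O(1)}$. An approximation within $c\log n$ would thus give NP ⊆ BPP, and hence NP = RP. ∎

## 6. Conclusions

For small residuals, the duality gap in rotation averaging vanishes essentially when the noise has removed at most half of the curvature of the cost in every direction. This criterion is the same for all camera graphs. Under standard complexity assumptions, no efficient method has a better guarantee in terms of the margin, or a better order of approximation.

The lower bounds concern worst-case instances. Stronger relaxations may still help on particular graphs or under random noise.

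## Supplementary Material

### Proof of Lemma 4.5

Put $r=2K+2$, $h=4r^2$ and $t=h2^h$. We first show that $\mathbb E|P_B(\lambda)|\ge K+1$ for a uniformly random affine map $B=(b_1,\dots,b_t)$. For every function $p$ on $A$,

$$\lambda(p\circ B)=\sum_{a\in P_B(\lambda)}p(a). \tag{5}$$

Let $j$ be the least degree for which $\lambda$ is nonzero on $\mathcal P_j$.

*Case $j>r$.* By (5), the indicator of $P_B$ is orthogonal to all polynomials of degree less than $j$. The minimum distance of Reed–Muller codes shows that $P_B$ is empty or has at least $2^j$ elements.

The map $(b_1,\dots,b_j)\mapsto\lambda(b_1\cdots b_j)$ is a nonzero multilinear form. It is alternating because $b^2=b$. The radical of such a form has codimension at least $j$. By induction, the form is nonzero with probability at least $\prod_{i=1}^j(1-2^{-i})>1/4$. In that event $P_B$ is nonempty, so $\mathbb E|P_B|\ge2^j/4\ge K+1$.

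*Case $j\le r$.* Consider the bilinear form $\langle p,p'\rangle=\lambda(pp')$. We claim that its rank increases strictly from $\mathcal P_d$ to $\mathcal P_{d+1}$ for $r\le d<2r$. This is the flat extension argument [24].

If the ranks agree, then $V=\mathcal P_{d+1}/\text{radical}$ is spanned by the image of $\mathcal P_d$. Also $V\neq0$, since $j\le d$. For $p\in\mathcal P_d$, let $X_i$ map the class of $p$ to the class of $x_ip$. This is well defined and self-adjoint, because $\langle x_ip,p'\rangle=\langle p,x_ip'\rangle$ for $p'\in\mathcal P_d$. Moreover,

$$\langle X_iX_lp,p'\rangle=\lambda(x_ix_lpp').$$

So the $X_i$ are commuting idempotents that satisfy the quadratic equations. They are simultaneously diagonalizable, and each joint eigenvalue is a solution. If there is no solution, this is a contradiction. If $x^*$ is the only solution, then $X_i=x_i^*I$. This gives $\lambda(p)=p(x^*)\lambda(1)=0$ on $\mathcal P_d$, again a contradiction.

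The form therefore has rank at least $r$ on $\mathcal P_{2r}$, a space spanned by products of $2r$ affine functions. Consider $\det(\lambda(p_ip_l'))_{i,l\le r}$, where each $p_i$ and $p'_l$ is a product of its own $2r$ affine functions. This is a nonzero multilinear function of $h$ affine functions, so it is nonzero with probability at least $2^{-h}$.

Split $b_1,\dots,b_t$ into $2^h$ groups of size $h$. With probability at least $1/2$, some group gives a nonzero determinant, and then (5) forces $|P_B|\ge r$. Hence $\mathbb E|P_B|\ge K+1$.

*Derandomization.* For fixed degree and error, Viola [21] constructs in polynomial time a list of points of $\mathbb F_2^D$ that fools polynomials of that degree. That is, every such polynomial equals $1$ on the list with its true probability, up to the given error. Each $\lambda(\mathbf 1[Bx=a])$ has degree at most $t$ in the coefficients of $B$. Taking the error to be $2^{-t}$ changes the average of $|P_B|$ by at most $1$. The list also fools linear functions, so its maps separate points. ∎

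### Proof of Lemma 4.6

Computing each parity check of $\mathcal C$ by a chain of partial sums gives a *trivial tester*. (A dummy variable forced to zero keeps the list nonempty.) Its size is $N^{O(1)}$. So is its loss, since we may take $y=0$ whenever a check is violated.

We show how to assemble a tester for $\mathcal C$ from $N^{O(1)}$ testers for codes of length $(\log N)^{O(1)}$, increasing the loss by a constant factor. Doing this twice and finishing with trivial testers proves the lemma.

*Polynomial rules.* Let $h=\lceil\log N\rceil$. Take a field $\mathbb F$ of characteristic $2$ and size $\Theta(h^C)$, for a large constant $C$, and a subset $J$ of size $h$. Index the variables of the trivial tester by $J^r$, where $r=O(\log N/\log\log N)$, forcing surplus variables to zero. After discarding dependent checks and padding with empty ones, index the checks by $J^r$ too.

By interpolation, check $x\in J^r$ of an assignment $f$ reads $\sum_{l\le3}c_l(x)f(a_l(x))=0$, where the polynomial maps $c_l,a_l$ have individual degrees below $h$. Let $\Pi_i$ replace a function by its Lagrange interpolant on $J$ in the $i$th variable. Impose the following rules on $P=(f,g_0,\dots,g_r,g_0',\dots,g_r'):\mathbb F^r\to\mathbb F^{2r+3}$, for $1\le i\le r$:

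$$f=\Pi_if,\qquad g_0=\sum_lc_l\cdot(f\circ a_l),\qquad g_0'=f^2+f,$$

$$g_i=\Pi_ig_{i-1},\qquad g_i'=\Pi_ig'_{i-1},\qquad g_r=g_r'=0 .$$

These rules are $\mathbb F_2$-linear. They say that $f$ interpolates a Boolean solution of the trivial tester, and they determine the other components. Their solutions thus correspond bijectively to $\mathcal C$, and have total degree at most some $d=O(r^2h^2)$.

By the Schwartz–Zippel lemma, any other $P$ of degree at most $d$ violates the rules at half of the points or more. The rules at one point read $P$ at $s-1=O(rh)$ points.

*Views.* Introduce auxiliary variables for a table of $P$. Each of its $|\mathbb F|^r=N^{O(1)}$ entries is stored in an explicit binary linear code of constant relative distance and length $(\log N)^{O(1)}$. A *view* is a tuple of variables together with a local code. We use two types, with equal total multiplicity.

1. For each line in $\mathbb F^r$, take the table entries on it. The local code consists of the encoded univariate polynomial maps of degree at most $d$.
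2. For $x,w\in\mathbb F^r$ and $i\le N$, take the curve $\gamma$ of degree at most $s$ that passes, at fixed parameters $\tau_0,\dots,\tau_s$, through $w$, the points read by the rules at $x$, and the point indexing coordinate $i$. Half of the view consists of the entries at $\gamma(\tau)$ for $\tau\notin\{\tau_1,\dots,\tau_s\}$. The other half consists of copies of coordinate $i$. The local code requires a polynomial map of degree at most $ds$ whose values at $\tau_1,\dots,\tau_s$ obey the rules at $x$ and match these copies.

Each table position in a view is uniformly distributed. All local codes are linear, with constant relative distance and length $(\log N)^{O(1)}$.

*Robustness.* Suppose the views of $u$ have average relative distance $\zeta$ from their local codes. We claim that some encoded solution $y$ is within $O(\zeta)$ of $u$, both on the $N$ coordinates and on an average view. We may assume that $\zeta$ is below a small constant.

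We use the low-degree test of [18], which states the following for an absolute constant $C_0$. If $|\mathbb F|\ge C_0d^3$ and a function $\mathbb F^r\to\mathbb F$ has average distance $\zeta$ from degree $d$ on lines, then it is within $C_0\zeta$ of a polynomial of total degree at most $d$.

This extends to vector-valued functions by applying it to every linear combination of the components. For small $\zeta$, unique decoding makes the nearest polynomials depend linearly on the coefficients, and at least half of the combinations detect any given nonzero vector.

Decode each table entry to the nearest symbol. The views of type 1 show that the table is within $O(\zeta)$ of the encoding of some $P$ of degree at most $d$. By Markov's inequality, all but a fraction $O(\zeta)$ of the views of type 2 are close to their local code and have table part close to the encoding of $P\circ\gamma$. Here "close" means within a sufficiently small constant.

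For such a view, the nearest local codeword encodes $P\circ\gamma$. So $P$ obeys the rules at $x$ and matches $u_i$. It follows that $P$ obeys the rules at more than half of the points, and is therefore a solution. It matches all but a fraction $O(\zeta)$ of the $N$ coordinates, which proves the claim.

*Composition.* Attach to each view $V$ a tester with loss $\beta'$ for its local code. Repeat these lists cyclically until they have equal length, which changes $\beta'$ by a factor of at most $4$. Property (T1) follows from the claim with $\zeta=0$ and from (T1) for the inner testers.

Suppose $u$ violates a fraction $\eta_V$ of the checks attached to $V$, and let $\eta$ be the average of the $\eta_V$. Property (T2) gives inner solutions $y_V$. Hence $\zeta\le\beta'\eta$, and the claim gives a global solution $y$ within $O(\beta'\eta)$ of $u$.

The local codes have constant relative distance, so $y_V$ and $y$ coincide on $V$ for all but a fraction $O(\beta'\eta)$ of the views. Where they coincide, (T1) makes them agree on the inner auxiliary variables too. In such a view, at most a fraction $\beta'\eta_V$ of the checks involve a variable on which $u$ and $y$ differ. This proves (T2) with loss $O(\beta')$. ∎
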